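\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\tO}{\widetilde{O}}

\title{Equations of States without Renormalizability or Analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watanabe's equations of states express the Bayes and Gibbs generalization errors through training errors, and they are the basis of the information criterion WAIC. Their known proofs for singular models require an analytic model and a true distribution that is realizable, or at least renormalizable. We remove both requirements. If the log density ratio is H\"older continuous in the parameter and is bounded by some positive power of the excess loss, however small the power, then under moment and prior mass conditions the equations hold with a remainder $O(n^{-1-\omega+\varepsilon})$, where $\omega>0$ is explicit. The errors themselves may be nearly as large as $n^{-1/2}$. In particular, the bias of WAIC is $o(1/n)$ in analytic models with finite moments whenever the optimal distribution is unique. We also show that the exponent is optimal when all moments are finite, and that without uniqueness the equations can fail at order $n^{-1/2}$.
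\end{abstract}

\section{Introduction}

Neural networks, mixtures, and other models with hidden structure are singular: their posterior distributions are not asymptotically normal. In practice they are also misspecified, and many of them are not smooth in the parameter. A method for estimating the generalization error should be valid when these features occur together.

Let $B_g,B_t$ be the Bayes generalization and training errors, let $G_g,G_t$ be the Gibbs ones, and let $\beta$ be the inverse temperature. Watanabe \cite{W1} proved the equations of states
\begin{align*}
E[B_g]-E[B_t]&=2\beta(E[G_t]-E[B_t])+o(1/n),\\
E[G_g]-E[G_t]&=2\beta(E[G_t]-E[B_t])+o(1/n)
\end{align*}
for analytic models that contain the true distribution. He extended them to misspecified regular models \cite{W2}, and then to analytic models that are renormalizable \cite{W3}. In its present form \cite{Wbook,Wsurvey}, the theory assumes that the log density ratio $f$ has a \emph{relatively finite variance},
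\begin{equation}\label{eq:rfv}
E_X[f(X,w)^2]\le C\,E_X[f(X,w)].
\end{equation}
Under conditions of this type the $r$th posterior cumulant of $f$ is of order $n^{-r/2}$. This gives the comparison of WAIC with cross validation, at order $n^{-3/2}$ in general and $n^{-2}$ for $\beta=1$ \cite{W4}. Kariya \cite{Kariya} recently studied the third-order term in realizable models. Related criteria for general losses and for overparameterized linear regression are treated in \cite{IbaYano,OkunoYano}.

Condition (\ref{eq:rfv}) can fail when a model is both singular and misspecified, and the errors can then be much larger than $1/n$. One such example was computed in \cite{W3}. Its errors are of order $n^{-2/3}$, the equations were obtained for it with remainder $o(n^{-2/3})$, and the general nonrenormalizable case was left open. Nagayasu and Watanabe \cite{NW} found the free energy when there are several optimal distributions. They asked how WAIC behaves in that case, and also when (\ref{eq:rfv}) is dropped altogether. Non-analytic models were posed as a problem in \cite[Section 5]{W1}.

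In this paper we address these questions for the expectation values. We replace analyticity and (\ref{eq:rfv}) by H\"older continuity and
\[
|f(x,w)|\le M(x)\,E_X[f(X,w)]^{c}\qquad\text{for some }c>0,
\]
and prove the equations of states with a remainder that is smaller than $1/n$ by a power of $n$. The earlier theory corresponds to $c=1/2$. In an analytic model some $c>0$ exists exactly when the optimal distribution is unique, and we show that uniqueness cannot be dropped. For small $c$, the bound on the posterior cumulants that follows from the size of $f$ is far above $1/n$. The proof shows that they cancel on averaging over the samples.

Section 2 states the results, and Section 3 applies them to information criteria. Section 4 contains the proofs of the theorems. Sections 5 and 6 give a discussion and the conclusion. The lemmas are proved in the Appendix.

\section{Main Results}

Let $X,X_1,\dots,X_n$ be independent with common density $q(x)$ with respect to some reference measure. Let $p(x|w)$ be a model whose parameter set $W\subset\mathbb{R}^d$ is a bounded Borel set, and let the prior $\varphi$ be a probability measure on $W$. Assume that the log loss $-E_X[\log p(X|w)]$ attains its minimum at $w_0\in W$, and put
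\[
f(x,w)=\log\frac{p(x|w_0)}{p(x|w)},\qquad K(w)=E_X[f(X,w)]\ge0 .
\]
We do not assume that $q(x)=p(x|w_0)$. For fixed $\beta>0$, let $E_w$ and $\Var_w$ denote the mean and variance under the posterior, which is proportional to $\prod_{i=1}^np(X_i|w)^\beta\varphi(dw)$. Expectation over all samples is written $E$. The four errors are
\begin{align*}
B_g&=-E_X[\log E_w[e^{-f(X,w)}]],& B_t&=-\frac1n\sum_{i=1}^n\log E_w[e^{-f(X_i,w)}],\\
G_g&=E_w[K(w)],& G_t&=\frac1n\sum_{i=1}^nE_w[f(X_i,w)].
\end{align*}
We also use two nonnegative statistics which can be computed without knowing $q$ or $w_0$,
\[
U=2(G_t-B_t),\qquad V=\frac1n\sum_{i=1}^n\Var_w[f(X_i,w)].
\]

We assume that there are a function $M(x)\ge1$ and constants $0<\gamma\le1$, $0<c\le1/2$, and $c_0,\lambda_0>0$ with the following properties, for $q$-almost every $x$ and all $w,w'\in W$.

\medskip
\noindent{\bf (A.1)} $|f(x,w)-f(x,w')|\le M(x)|w-w'|^\gamma$.

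\noindent{\bf (A.2)} $|f(x,w)|\le M(x)K(w)^c$.

\noindent{\bf (A.3)} $\varphi(\{w;K(w)\le t\})\ge c_0t^{\lambda_0}$ for $0<t\le1$.

\noindent{\bf (A.4)} $E_X[M(X)^s]<\infty$ for some $s\ge4$ with $s>2(1-c)/c$.
\medskip

Two exponents are defined by
\[
\theta=\frac{c}{2(1-c)},\qquad \omega=\frac{s\theta-1}{s-2}.
\]
They satisfy $0<\omega\le\theta\le1/2$, and $\omega\to\theta$ as $s\to\infty$.

\medskip\noindent{\bf Remark.}
(1) The setting of \cite{W1} is a special case, with $\gamma=1$, $c=1/2$, $s\ge6$, and hence $\omega=1/2$. Indeed, (A.1) follows from Cauchy's estimate. The standard form $f=a(x,u)u^k$, $K=u^{2k}$, $E_X[\sup_u|a(X,u)|^s]<\infty$ of \cite[Lemma 4]{W1} gives (A.2) and (A.4). The prior mass in (A.3) is of order $t^\lambda(\log 1/t)^{m-1}$, where $\lambda$ is the learning coefficient and $m$ its multiplicity. The same standard form holds under (\ref{eq:rfv}); see \cite[Section 4]{Wsurvey}.\\
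(2) The model need not be differentiable, and the prior need not have a density.
\medskip

Following \cite{W3}, we use a generating function. Let $\mu_{m,\alpha}$ be the probability measure on $W$ proportional to
\[
\exp\Bigl(-\beta\sum_{i=1}^mf(X_i,w)-\alpha f(X,w)\Bigr)\varphi(dw),
\]
and put $F_m(\alpha)=-E[\log\int e^{-\alpha f(X,w)}\mu_{m,0}(dw)]$.

\begin{Theorem}\label{T1}
Assume (A.1)--(A.4), and let $\varepsilon>0$. There are numbers $a_1,a_2,a_3$, depending on $n$, such that $a_3=O(n^{-1-\omega+\varepsilon})$ and
\begin{align*}
F_m'(0)&=a_1+O(n^{-1-2\omega+\varepsilon}),\\
-F_m''(\alpha)&=a_2+a_3\alpha+O(n^{-1-2\omega+\varepsilon}),
\end{align*}
uniformly in $m\in\{n-1,n\}$ and $0\le\alpha\le1+\beta$.
\end{Theorem}

Our main result is a consequence of this expansion.

\begin{Theorem}[Equations of States]\label{T2}
Assume (A.1)--(A.4). For every $\varepsilon>0$,
\begin{align}
E[B_g]-E[B_t]&=2\beta(E[G_t]-E[B_t])+O(n^{-1-\omega+\varepsilon}),\label{eq:ES1}\\
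E[G_g]-E[G_t]&=2\beta(E[G_t]-E[B_t])+O(n^{-1-\omega+\varepsilon}).\label{eq:ES2}
\end{align}
Both remain true with $\beta E[V]$ in place of $2\beta(E[G_t]-E[B_t])$. Moreover,
\begin{align}
E[B_g]-E[B_t]&=\beta E[V]+\tfrac32\beta(1-\beta)E[U-V]+O(n^{-1-2\omega+\varepsilon}),\label{eq:ES3}\\
E[G_g]-E[G_t]&=\beta E[V]-\tfrac32\beta^2E[U-V]+O(n^{-1-2\omega+\varepsilon}).\label{eq:ES4}
\end{align}
\end{Theorem}

We say that the optimal distribution is \emph{unique} if $K(w)=0$ implies $p(X|w)=p(X|w_0)$ almost surely.

\begin{Corollary}\label{C1}
Let $W$ be a compact set defined by finitely many analytic inequalities. Suppose that $f(x,\cdot)$ extends holomorphically to a complex neighborhood $W^*$ of $W$, that $\sup_{W^*}|f(X,\cdot)|$ has all moments, and that (A.3) holds. If the optimal distribution is unique, then Theorem \ref{T2} holds with some $\omega>0$. In particular, the equations of states hold with remainder $o(1/n)$, whether or not (\ref{eq:rfv}) is satisfied.
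\end{Corollary}

The last theorem shows how far these results can be improved.

\begin{Theorem}\label{T3}
(1) For every integer $k\ge2$, there is an analytic model satisfying (A.1)--(A.4) with $c=1/k$ and all large $s$, such that for every $\beta>0$
\[
n^{1+\theta}\bigl\{E[G_g]-E[G_t]-2\beta(E[G_t]-E[B_t])\bigr\}
\]
converges to a negative constant. For $k=2$ the model contains the true distribution.\\
(2) There is an analytic model with bounded $f$, satisfying (A.1) and (A.3) and having two optimal distributions, such that for $\beta=1$, some $c_1>0$, and all even $n$,
\[
\min\{E[U],E[V]\}-\max\{E[B_g-B_t],E[G_g-G_t]\}\ge c_1n^{-1/2}.
\]
\end{Theorem}

\section{Widely Applicable Information Criteria}

\subsection{Basic Concepts}

Let $BL_g,BL_t,GL_g,GL_t$ be the losses obtained from the four errors by replacing $f$ with $-\log p$. The mean of each loss differs from that of the corresponding error by the same constant. By Theorem \ref{T2}, the criteria of \cite{W1},
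\[
\mathrm{WAIC}_1=BL_t+\beta U,\qquad \mathrm{WAIC}_2=GL_t+\beta U,
\]
estimate $E[BL_g]$ and $E[GL_g]$ with bias $O(n^{-1-\omega+\varepsilon})$. For the usual form of WAIC at $\beta=1$, the correction in (\ref{eq:ES3}) vanishes, so that
\begin{equation}\label{eq:waic}
E[BL_g]=E[BL_t+V]+O(n^{-1-2\omega+\varepsilon}).
\end{equation}

\noindent{\bf Remark.} The statistic $(V-U)/2$ was proposed in \cite{W1}, under the name $\mathrm{WAIC}_3$, as a diagnostic for the asymptotic theory. Equations (\ref{eq:ES3}) and (\ref{eq:ES4}) show that a known multiple of it removes the leading bias. In realizable analytic models, the cancellation of the cubic term at $\beta=1$ goes back to \cite{W4}, and a third-cumulant correction for the Gibbs leave-one-out loss appears in \cite{Kariya}.

\subsection{Examples}

\noindent{\bf A nonrenormalizable model.} In the example of \cite{W3}, $(x,y)$ is standard normal and
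\[
f(x,y,w)=-wx-(\sqrt{w^4-w^2+1}-1)y+w^4/2 .
\]
Take a prior with a positive continuous density on a compact interval around $0$. Then $K(w)=w^4/2$, $c=1/4$, and $\theta=1/6$. The remainder $o(n^{-2/3})$ of \cite{W3} improves to $O(n^{-7/6+\varepsilon})$, and to $O(n^{-4/3+\varepsilon})$ in (\ref{eq:waic}).

\medskip\noindent{\bf ReLU networks.} Let $g_w(z)$ be a ReLU network of any fixed architecture, with $w$ in a cube and a uniform prior. The input $Z$ has a density bounded below on $[0,1]^{d_0}$, and the model for the output $Y$ is $N(g_w(Z),1)$. Assume that $E[Y|Z]=g_{w_0}(Z)$ and that $Y$ has all moments. The true noise need not be Gaussian.

Put $h=\|g_w-g_{w_0}\|_\infty$. Then $|f|\le C(1+|y|)h$. The networks are uniformly Lipschitz in $z$, so $|g_w-g_{w_0}|\ge h/2$ on a set of volume at least $h^{d_0}/C$. Hence
\[
K(w)=\tfrac12E[(g_w(Z)-g_{w_0}(Z))^2]\ge h^{d_0+2}/C,
\]
and (A.2) holds with $c=1/(d_0+2)$. Lipschitz continuity in $w$ gives (A.1) and (A.3). The bias in (\ref{eq:waic}) is therefore $O(n^{-1-1/(d_0+1)+\varepsilon})$.

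\section{Nonrenormalizable Learning Theory}

\subsection{Outline of the Proof}

The proof has four parts.\\
(1) The posterior is concentrated where $|f|$ is at most about $n^{-\theta}M(x)$. This reduces the problem to a model with polynomially many states and small centered log likelihoods.\\
(2) Given that a state $j$ was drawn from the posterior, the energy gap between $j$ and its competitors is small on average. This forces the differences of their log likelihoods to lie near a space of bounded dimension.\\
(3) In such a space, exchangeability of the samples can be used twice. As a result, the second derivative of the averaged posterior with respect to the weight of one observation is at most about $1/n$ in total variation.\\
(4) Every cumulant of order at least three is such a second derivative, applied to a small function.

Throughout, $C$ denotes a constant that does not depend on the sample size and may change from line to line. The sample size is assumed to be sufficiently large.

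\subsection{Basic Properties}

By (A.2), $K\le E_X[M]K^c$. Hence $K$ is bounded, $K\le CK^{2c}$, and $|f|\le CM$. We may therefore differentiate $F_m$ twice under the expectation, and
\begin{equation}\label{eq:deriv}
F_m'(0)=E\Bigl[\int K\,d\mu_{m,0}\Bigr],\qquad -F_m''(\alpha)=E\bigl[\Var_{\mu_{m,\alpha}}f(X,\cdot)\bigr].
\end{equation}
As observed in \cite{W3}, exchangeability of $X,X_1,\dots,X_n$ gives
\begin{equation}\label{eq:gen}
\begin{gathered}
E[B_g]=F_n(1),\qquad E[B_t]=F_{n-1}(1+\beta)-F_{n-1}(\beta),\\
E[G_g]=F_n'(0),\qquad E[G_t]=F_{n-1}'(\beta),\qquad E[V]=-F_{n-1}''(\beta).
\end{gathered}
\end{equation}
Fix $0<\epsilon<\theta/4$, put $z_0=n^{1/2+\epsilon}$, and define
\[
Z=\sup_{w\in W}\frac{|\sum_{i<n}(f(X_i,w)-K(w))|}{(K(w)+1/n)^c},\qquad
\zeta=\max\{z_0,Z,M(X_n),M(X)\}.
\]

\begin{Lemma}\label{L1}
(1) There is a constant $C_1$ such that, for $m\in\{n-1,n\}$ and $0\le\alpha\le1+\beta$,
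\[
\mu_{m,\alpha}\bigl(\{K>C_1(\zeta/n)^{1+2\theta}\}\bigr)\le\exp(-n^\epsilon).
\]
(2) For $z_0\le z\le n$, we have $\Pr(Z>z)\le Cn^{1+s\epsilon}z^{-s}$.
\end{Lemma}

\subsection{Finite Models}

Fix $a,b,B>0$. A \emph{finite model} at sample size $N$ consists of a probability measure $Q$, a finite set $J$, weights $\rho_j>0$, and measurable functions $\ell_j(x)$, $j\in J$, such that
\begin{equation}\label{eq:finite}
|J|\le N^b,\qquad Q\ell_j=0,\qquad \|\ell_j\|_\infty\le\delta:=BN^{-a}.
\end{equation}
Here $Q\phi$ is the integral of $\phi$ over $x$. In Lemmas \ref{L2}--\ref{L6}, the samples $X_i$ are independent with law $Q$. The constants there, and the threshold for $N$, do not depend on $Q$, $J$, $\rho_j$, or $\ell_j$.

Let $[x]$ be the point mass at $x$. For a finite combination $\sigma$ of point masses, define
\[
\pi_j(\sigma)=\frac{\rho_j\exp(\sigma\ell_j)}{\sum_k\rho_k\exp(\sigma\ell_k)},\qquad
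\pi_\bj=\pi_{j_1}\cdots\pi_{j_k}\quad(\bj\in J^k),
\]
where $\sigma\ell=\int\ell\,d\sigma$. We write
\[
S_m=\sum_{i\le m}[X_i],\quad Q_m=S_m/m,\quad S=S_N,\quad S'=S_{N+1},\quad \Delta_{jk}=\ell_j-\ell_k .
\]
For a function $\Gamma(\sigma,x)$, the derivative and the difference in the weight of $x$ are
\[
D\Gamma(\sigma,x)=\partial_y\Gamma(\sigma+y[x],x)|_{y=0},\qquad
\nabla\Gamma(\sigma,x)=\Gamma(\sigma+[x],x)-\Gamma(\sigma,x).
\]
The argument $x$ is often omitted. Let $\kappa_r(\sigma,x)$ be the $r$th cumulant of $j\mapsto\ell_j(x)$ under $\pi(\sigma)$. Then $D\kappa_r=\kappa_{r+1}$. The quantities to be estimated are
\[
u_k=\sum_{\bj\in J^k}Q\bigl|E[D^2\pi_\bj(S)]\bigr|,\qquad
v_k=\sum_{\bj\in J^k}\bigl|E[\pi_\bj(S')-\pi_\bj(S)]\bigr|.
\]
Both are nondecreasing in $k$, as is seen by summing over the last index. Fix an integer $L\ge\max\{2,2/a\}$.

\begin{Lemma}\label{L2}
(1) There is a polynomial $P$ of degree at most $L$ in $L$ variables, depending only on $L$, such that with $P_{j\bk}=P(\Delta_{jk_1},\dots,\Delta_{jk_L})$,
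\[
\nabla\pi_j(\sigma,x)=\sum_{\bk\in J^L}\pi_j(\sigma)\pi_\bk(\sigma)P_{j\bk}(x)+O(N^{-2}\pi_j(\sigma)).
\]
(2) For every fixed $k$,
\[
v_k+\sum_{\bj\in J^k}Q|E[(\nabla-D)\pi_\bj(S)]|\le C(u_{k+L}+N^{-2}).
\]
(3) For $T=D$ and for $T=\nabla$,
\[
\sum_jQ|E[(\nabla^2-D^2)\pi_j(S)]|+\sum_jQ|E[T\pi_j(S')-T\pi_j(S)]|\le C(\delta u_{2L+1}+N^{-2}).
\]
\end{Lemma}

\subsection{Empirical Processes}

We use the norm $\|\phi\|_*=\|\phi\|_2+N^{-1/2}\|\phi\|_\infty$, where $\|\cdot\|_2$ is the norm of $L^2(Q)$.

\begin{Lemma}\label{L3}
(1) Fix $A>0$, and take a deterministic family of at most $N^A$ bounded functions. With probability at least $1-N^{-3}$, every member $\phi$ satisfies
\[
|(Q_m-Q)\phi|\le CN^{-1/2}(\log N)\|\phi\|_*\qquad(m=N+1,N+2).
\]
(2) For $\sigma\in\{S,S'\}$ and $y$ in a fixed bounded interval,
\[
EQ[\kappa_2(\sigma+y[x],x)]\le CN^{-1/2}(\log N)\max_j\|\ell_j\|_*.
\]
\end{Lemma}

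Put $\bar\pi_j=E[\pi_j(S')]$ and $E_j[\,\cdot\,]=E[\pi_j(S')\,\cdot\,]/\bar\pi_j$. Thus $E_j$ is the expectation over the samples, given that the state $j$ was drawn from the posterior. Define
\[
H_j=S'\ell_j+\log\rho_j,\qquad t_{jk}=1+E_j|H_j-H_k|.
\]
The numbers $t_{jk}$ are deterministic.

\begin{Lemma}\label{L4}
$\displaystyle E\Bigl[\sum_{j,k}\pi_j(S')\pi_k(S')t_{jk}\Bigr]\le C(\log N+N\delta u_{2L+1})$.
\end{Lemma}

\begin{Lemma}\label{L5}
Fix $\eta>0$. For each $j$ with $\bar\pi_j\ge N^{-b-2}$, there is an orthonormal system $e_{j0}=1,e_{j1},\dots,e_{jr_j}$ in $L^2(Q)$ with $r_j\le C$ and $\|e_{ji}\|_\infty\le C\sqrt N$, such that the orthogonal projection $\Pi_j$ onto its span satisfies
\[
\|(1-\Pi_j)P_{j\bk}\|_*\le CN^{-1/2+2\eta}\sum_{i=1}^Lt_{jk_i}\qquad(\bk\in J^L).
\]
\end{Lemma}

These lemmas combine into a recursion for $u_k$, which gives the key estimate.

\begin{Lemma}\label{L6}
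For every fixed $k$ and $\eta>0$, every finite model satisfies $u_k+v_k\le CN^{-1+\eta}$.
\end{Lemma}

\subsection{Proof of Theorem \ref{T1}}

We write $\tO(A)$ for a quantity bounded in absolute value by $Cn^{C'\epsilon}A$, where $C'$ does not depend on $\epsilon$. Since $\epsilon$ is arbitrary, it suffices to prove the theorem with $\tO(n^{-1-\omega})$ and $\tO(n^{-1-2\omega})$. Note that
\begin{equation}\label{eq:exps}
s\theta=1+(s-2)\omega\ge1+2\omega,\qquad 2\theta+s/2-1\ge s\theta .
\end{equation}

\noindent{\bf Step 1: Exceptional samples.}
Let $\Xi$ be either of the random variables whose means appear in (\ref{eq:deriv}), and put $r(z)=\min\{1,z/n\}^{4\theta}$. Since $c(1+2\theta)=2\theta$, (A.2) and Lemma \ref{L1}(1) give
\[
0\le\Xi\le CM(X)^2r(\zeta).
\]
Call $x$ \emph{light} if $M(x)\le n^{\theta-2\epsilon}$, and \emph{heavy} otherwise. A sample is heavy with probability $\tO(n^{-s\theta})$, and this probability tends to zero. Let $\mathcal G$ be the event that $X$, $X_n$, and at least $n/2$ of $X_1,\dots,X_{n-1}$ are light. Let $\mathcal G'$ be the event that $Z\le z_0$ and $\max_{i<n}M(X_i)\le\sqrt n$. We claim that
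\begin{equation}\label{eq:bad}
E[M(X)^2r(\zeta)1_{(\mathcal G\cap\mathcal G')^c}]=\tO(n^{-s\theta}).
\end{equation}

To see this, use $r(\zeta)\le r(z_0)+\sum_Yr(Y)1_{\{Y>z_0\}}$, where $Y$ runs over $Z$, $M(X_n)$, and $M(X)$. For the first term, $r(z_0)=\tO(n^{-2\theta})$, while Markov's inequality and Lemma \ref{L1}(2) give
\[
E[M(X)^21_{(\mathcal G\cap\mathcal G')^c}]=\tO(n^{-(s-2)\theta}+n^{1-s/2}).
\]
For each of the three choices of $Y$,
\[
E[M(X)^2r(Y)1_{\{Y>z_0\}}]=\tO(n^{-2\theta+1-s/2}).
\]
For $Y=Z$ and $Y=M(X_n)$, which are independent of $X$, this follows by integrating the tail over $[z_0,n]$, because $4\theta<s$. For $Y=M(X)$, the left side is at most $n^{-4\theta}z_0^{2+4\theta-s}E_X[M^s]$, because $2+4\theta\le s$. With (\ref{eq:exps}), this proves (\ref{eq:bad}).

\medskip\noindent{\bf Step 2: Discretization.}
Let $W_n=\{K\le C_1(z_0/n)^{1+2\theta}\}$. On this set,
\begin{equation}\label{eq:Wn}
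K(w)=\tO(n^{-1/2-\theta}),\qquad |f(x,w)|\le Cn^{-\theta+\epsilon}M(x).
\end{equation}
Partition $W_n$ into polynomially many cells of diameter at most $n^{-5/\gamma}$. Let $J$ index the cells of positive prior mass $\varphi_j$, and choose a point $w_j$ in each. Define $\widehat\Xi$ in the same way as $\Xi$, but with the prior that puts weight $\varphi_j$ at $w_j$.

On $\mathcal G\cap\mathcal G'$ we have $\zeta=z_0$, so the complement of $W_n$ has $\mu_{m,\alpha}$-mass at most $\exp(-n^\epsilon)$. On the same event $M\le\sqrt n$ at all samples. By (A.1), the exponent in $\mu_{m,\alpha}$, the function $f(X,\cdot)$, and $K$ all vary by $O(n^{-7/2})$ within a cell. Since $|f(X,\cdot)|\le C\sqrt n$, we get $|\Xi-\widehat\Xi|\le Cn^{-2}$ on this event. Also $0\le\widehat\Xi\le CM(X)^2r(z_0)$ always. Hence (\ref{eq:bad}) gives
\begin{equation}\label{eq:red}
E[\Xi]=E[\widehat\Xi1_{\mathcal G}]+\tO(n^{-1-2\omega}).
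\end{equation}

Now condition on which samples are heavy and on the values of the heavy ones, and suppose that $\mathcal G$ occurs. The light samples are then independent with law $Q$, the true distribution conditioned on being light. Let $N\in[n/2,n]$ be the number of light samples among $X_1,\dots,X_{n-1}$. Let $S$ be the sum of their point masses, and let $S'=S+[X_n]$. Put
\begin{gather*}
\bar f_j=Qf(\cdot,w_j),\qquad \ell_j(x)=-\beta(f(x,w_j)-\bar f_j),\\
\rho_j=\varphi_j\exp\Bigl(-\beta N\bar f_j-\beta\sum_{X_i\ \mathrm{heavy}}f(X_i,w_j)\Bigr).
\end{gather*}
For light $x$ we have $|\ell_j(x)|\le\mathcal E(x):=Cn^{-\theta+\epsilon}M(x)\le Cn^{-\epsilon}$. So this is a finite model with $a=\epsilon$, and $Q\mathcal E^r=\tO(n^{-r\theta})$ for $r=2$ and $r=s$. By (\ref{eq:Wn}), the heavy points contribute $\tO(n^{-s\theta})$ to $K(w_j)$. Therefore
\[
\bar K:=\max_j\{K(w_j)+|\bar f_j|\}=\tO(n^{-1/2-\theta}).
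\]
In Steps 3 and 4, $E$ denotes the conditional expectation. All bounds are uniform in the conditioning, because the lemmas do not depend on $\rho_j$.

\medskip\noindent{\bf Step 3: Cumulants.}
By Lemma \ref{L6}, $u_r+v_r=\tO(1/n)$ for every fixed $r$. Expressing cumulants by moments, we can write
\[
\kappa_r(\sigma,x)=\sum_{\bj\in J^r}c_\bj(x)\pi_\bj(\sigma),\qquad |c_\bj(x)|\le C\mathcal E(x)^r,
\]
where $c_\bj$ does not depend on $\sigma$. Since $\kappa_{r+2}=D^2\kappa_r$, splitting the integral at $\mathcal E=n^{-\omega}$ gives
\[
|EQ\kappa_{r+2}(S)|\le Cn^{-r\omega}u_r+CQ[\mathcal E^{r+2}1_{\{\mathcal E>n^{-\omega}\}}].
\]
For $r=1,2$, the last integral is at most $n^{(s-r-2)\omega}Q\mathcal E^s=\tO(n^{-1-r\omega})$. For $r>2$ it is at most its value at $r=2$. Thus
\[
EQ\kappa_3(S)=\tO(n^{-1-\omega}),\qquad EQ\kappa_r(S)=\tO(n^{-1-2\omega})\quad(r\ge4).
\]
Also, for $r\ge2$,
\[
|EQ\kappa_r(S')-EQ\kappa_r(S)|\le Cv_rQ\mathcal E^2=\tO(n^{-1-2\theta}).
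\]
Expand $\kappa_2(\sigma+y[x],x)$ in $y$ up to order $L$. The Taylor remainder is $O(\delta^L)=O(n^{-2})$. Hence, for $\sigma\in\{S,S'\}$ and bounded $y$,
\begin{equation}\label{eq:k2}
EQ[\kappa_2(\sigma+y[x],x)]=EQ\kappa_2(S)+y\,EQ\kappa_3(S)+\tO(n^{-1-2\omega}).
\end{equation}

\noindent{\bf Step 4: Removal of the drift.}
When $X=x$, the discretized $\mu_{m,\alpha}$ is proportional to
\[
\pi_j(\sigma+y[x])e^{-t\bar f_j},\qquad y=\alpha/\beta .
\]
Here $(\sigma,t)=(S,\alpha)$ for $m=n-1$, and $(\sigma,t)=(S',\alpha+\beta)$ for $m=n$. Keep $t$ fixed, regard $y$ as a free variable, and write $\Var_y$ and $\Cov_y$ for this law. Then
\[
\Var_yf=\beta^{-2}\Var_y\ell-2\beta^{-1}\Cov_y(\ell,\bar f)+\Var_y\bar f .
\]
The last term is at most $\bar K^2$. The first satisfies $\Var_y\ell=(1+O(\bar K))\kappa_2(\sigma+y[x],x)$. For the second, $Q\Cov_0(\ell,\bar f)=0$ because $Q\ell_j=0$. Its derivative in $y$ is a third central moment, so
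\[
|\partial_y\Cov_y(\ell,\bar f)|\le2\bar K\,\Var_y\ell .
\]
Lemma \ref{L3}(2) gives $EQ[\kappa_2(\sigma+y[x],x)]=\tO(n^{-1/2-\theta})$. Consequently
\begin{equation}\label{eq:drift}
EQ[\Var_yf]=\beta^{-2}EQ[\kappa_2(\sigma+y[x],x)]+\tO(n^{-1-2\theta}).
\end{equation}
Likewise, for both values of $m$, the expected mean of $K$ under the discretized $\mu_{m,0}$ equals $\sum_jE[\pi_j(S)]K(w_j)$ up to an error $O(\bar K^2+\bar Kv_1)=\tO(n^{-1-2\theta})$.

Finally, define $a_1,a_2,a_3$ by multiplying
\[
\sum_jE[\pi_j(S)]K(w_j),\qquad\beta^{-2}EQ\kappa_2(S),\qquad\beta^{-3}EQ\kappa_3(S)
\]
by $1_{\mathcal G}$ and averaging over the conditioning. The theorem follows from (\ref{eq:red}), (\ref{eq:k2}), and (\ref{eq:drift}). (Q.E.D.)

\subsection{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}

Integrate the expansion in Theorem \ref{T1}, using $F_m(0)=0$, and substitute it in (\ref{eq:gen}). Up to $O(n^{-1-2\omega+\varepsilon})$,
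\begin{equation}\label{eq:table}
\begin{aligned}
E[B_g-B_t]&=\beta a_2+\tfrac12\beta(1+\beta)a_3,&E[V]&=a_2+\beta a_3,\\
E[G_g-G_t]&=\beta a_2+\tfrac12\beta^2a_3,&E[U]&=a_2+(\beta+\tfrac13)a_3 .
\end{aligned}
\end{equation}
The bound on $a_3$ gives (\ref{eq:ES1}), (\ref{eq:ES2}), and their versions with $V$. Eliminating $a_2$ and $a_3$ gives (\ref{eq:ES3}) and (\ref{eq:ES4}).

In Corollary \ref{C1}, Cauchy's estimate gives (A.1) with $\gamma=1$ and a function $M$ that has all moments. Let $W_0=\{w\in W;K(w)=0\}$. Apply uniqueness to a countable dense subset of $W_0$. By continuity, $f(x,\cdot)$ vanishes on $W_0$ for almost every $x$, so $|f(x,w)|\le M(x)\,\mathrm{dist}(w,W_0)$. Since $K$ is analytic and $W$ is compact and semianalytic, the \L ojasiewicz inequality \cite[Theorem 6.4]{BM} gives $\mathrm{dist}(w,W_0)\le CK(w)^c$ on $W$ for some $c>0$. We may take $c\le1/2$, as $K$ is bounded. Hence (A.2) and (A.4) hold. (Q.E.D.)

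\subsection{Proof of Theorem \ref{T3}}

In this subsection $T=\sum_{i\le n}X_i$ and $\bar X=T/n$.

\medskip\noindent(1) Let $X+1$ have the standard exponential distribution. Take $W=[0,1/2]$ with the uniform prior, and
\[
f(x,w)=K(w)-wx,\qquad
K(w)=\begin{cases}-w-\log(1-w)&(k=2),\\ w^k&(k\ge3).\end{cases}
\]
For $k=2$ this is the model $p(x|w)=(1-w)e^{-(1-w)(x+1)}$, which contains $q$. For $k\ge3$, put $p(x|w)=\frac12q(x)e^{-f(x,w)}$ on $x\ge-1$. This has mass less than one, and we spread the rest uniformly on $[-2,-1)$. The assumptions hold with $c=1/k$, so $\theta=1/(2k-2)$ and $k\theta=1/2+\theta$.

Put $\xi=T/\sqrt n$ and $w=n^{-\theta}y$. The posterior density of $y\in[0,n^\theta/2]$ is proportional to
\[
\exp\bigl(\beta n^{1/2-\theta}(\xi y-\widetilde K(y))\bigr),\qquad \widetilde K(y)=n^{k\theta}K(n^{-\theta}y).
\]
For $k\ge3$ we have $\widetilde K(y)=y^k$. For $k=2$ we have $y^2/2\le\widetilde K(y)\le y^2$ and $\widetilde K(y)\to y^2/2$. Comparing the region $y\ge C(1+|\xi|)$ with $[0,1/2]$ gives
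\begin{equation}\label{eq:ymom}
E_w[y^r]\le C_r(1+|\xi|)^r\qquad(r\ge1).
\end{equation}
As a function of $\xi$, the posterior mean $E_w[y]$ is increasing. It converges pointwise to a continuous function $g(\xi)$, and hence converges locally uniformly. For $k\ge3$, Laplace's method gives $g(\xi)=(\xi_+/k)^{1/(k-1)}$. For $k=2$, $g(\xi)$ is the mean of $N(\xi,1/\beta)$ conditioned to be positive. This is strictly convex in $\xi$, because the normal hazard function is strictly convex \cite{Sampford}. In both cases $g(\xi)+g(-\xi)$ is strictly increasing in $|\xi|$. So for a standard normal variable $\xi_0$,
\[
c_*:=E[g(\xi_0)(\xi_0^2-1)]>0 .
\]

Let $h(T)=E_w[w]$. Then $h'(T)=\beta\Var_w[w]$ and $G_g-G_t=\bar Xh(T)$. Integration by parts in the gamma distribution gives
\begin{equation}\label{eq:stein}
E[T\phi(T)]=E[(T+n)\phi'(T)]
\end{equation}
for $\phi(T)=h(T)$ and for $\phi(T)=Th(T)$. The first choice yields $E[G_g-G_t]=E[(1+\bar X)h'(T)]$. On the other hand,
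\[
V=\Var_w[w]\,\frac1n\sum_iX_i^2-2\bar X\Cov_w(w,K)+\Var_w[K].
\]
By (\ref{eq:ymom}), the last two terms have expectation $O(n^{-1-2\theta})$, and so does $(\bar X^2+1/n)h'(T)$. Given $T$, the ratio $(X_1+1)/(T+n)$ has the $\mathrm{Beta}(1,n-1)$ distribution. Hence
\[
E[X_1^2|T]=1+2\bar X+2\bar X^2-\frac{2(1+\bar X)^2}{n+1}.
\]
Combining these facts with the second choice in (\ref{eq:stein}), we obtain
\begin{align*}
E[G_g-G_t-\beta V]&=-E[\bar X(1+\bar X)h'(T)]+O(n^{-1-2\theta})\\
&=-n^{-2}E[h(T)(T^2-T-n)]+O(n^{-1-2\theta})\\
&=-(c_*+o(1))\,n^{-1-\theta}.
\end{align*}
The last line uses the central limit theorem, with uniform integrability supplied by (\ref{eq:ymom}).

Choose $s$ and $\varepsilon$ so that $2\omega-\varepsilon>\theta$. By (\ref{eq:table}), $n^{1+\theta}a_3\to2c_*/\beta^2$. Using (\ref{eq:table}) again,
\[
n^{1+\theta}E[G_g-G_t-\beta U]\longrightarrow-\frac{(2+3\beta)c_*}{3\beta}<0 .
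\]

\noindent(2) Let $X=\pm1$ with equal probabilities, and let
\[
p(x|w)=\frac{e^{wx}}{2\cosh w},\qquad W=\{w;9\le w^2\le16\},
\]
with the uniform prior. The optimal parameters are $\pm3$, and we take $w_0=3$. The predictive distribution is $e^{\hat wx}/(2\cosh\hat w)$ for some $|\hat w|\le4$. Therefore
\[
B_g-B_t=(\hat w-3)\bar X,\qquad G_g-G_t=(E_w[w]-3)\bar X .
\]
For even $n$, the simple random walk satisfies $E|\bar X|=\Pr(T=0)$. So both differences have expectation at most $4\Pr(T=0)$.

On $\{T=0\}$ the posterior is symmetric under $w\mapsto-w$. On this event,
\[
U=2E_w[\log\cosh w]\ge2\log\cosh3>4.6,\qquad V\ge E_w[w^2]\ge9 .
\]
Since $U,V\ge0$ always, the left side of the asserted inequality is at least $0.6\Pr(T=0)\ge c_1n^{-1/2}$. (Q.E.D.)

\section{Discussion}

Firstly, Theorem \ref{T1} plays the role of the conditions of learnability in \cite{W3}. For the nonrenormalizable example, those conditions were stated there at the order of the errors themselves. Our result shows that the equations of states remain accurate beyond order $1/n$, however small $c$ is. Bounding the third cumulant by the size of $f$ gives only $n^{-3\theta}$, which is $o(1/n)$ only for $c>2/5$. For analytic models with $c=1/2$, our rates agree up to the factor $n^\varepsilon$ with the cumulant bounds in \cite{W4,Kariya}. The new cases are $c<1/2$ and non-analytic models.

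Secondly, several ingredients of Lemma \ref{L6} have precedents. Approximate invariance of averaged products of Gibbs weights under a tilt is the idea of stochastic stability in spin glasses \cite{AC}. The entropy bound in Lemma \ref{L4} is of the kind used in information-theoretic generalization bounds \cite{XR}. Choosing a subset of maximal volume, as in Lemma \ref{L5}, is the standard construction of Auerbach bases and barycentric spanners \cite{AK}. The absence of any nondegeneracy condition on the covariance parallels recent high-dimensional central limit theorems \cite{AL,LM,HC}, whose results we do not use.

Thirdly, in the example of Theorem \ref{T3}(2), one observation moves the log odds between the two optimal distributions by a step of fixed size. The posterior variance is then not close to its average over one step. This is why Lemma \ref{L6} requires small $\delta$. The example shows that the equations do not extend to all of the non-unique cases raised in \cite{NW}. It leaves open a positive result under a non-lattice condition.

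Lastly, the results concern expectations, and we do not determine the limit laws of the individual errors. We have not shown that the factor $n^\varepsilon$ can be removed, nor that the dependence of $\omega$ on a finite $s$ is optimal when $c<1/2$.

\section{Conclusion}

The equations of states require neither realizability, renormalizability, nor analyticity. Under (A.1)--(A.4) they hold with a power saving over $1/n$, and the power is optimal when all moments are finite. They can fail when the optimal distribution is not unique.

\section{Appendix}

\subsection{Proof of Lemma \ref{L1}}

(1) Write $\mu_{m,\alpha}\propto e^{-H(w)}\varphi(dw)$. With $C_2=1+3\beta$,
\[
|H(w)-\beta(n-1)K(w)|\le C_2\zeta(K(w)+1/n)^c .
\]
Choose $C_1\ge1$ with $2C_2C_1^{c-1}\le\beta/8$, and put $t=C_1(\zeta/n)^{1+2\theta}$. Since $1+2\theta=1/(1-c)\le2$, we have $\zeta=n(t/C_1)^{1-c}$ and $nt\ge n^{2\epsilon}$.

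If $K(w)>t$, the right side above is at most $\beta nK(w)/8$, so $H(w)\ge3\beta nt/8$. If $K(w)\le1/n$, then $H(w)\le\beta+\beta nt/8$. By (A.3),
\[
\mu_{m,\alpha}(\{K>t\})\le e^\beta c_0^{-1}n^{\lambda_0}e^{-\beta nt/4}\le\exp(-n^\epsilon).
\]

\noindent(2) The function $g(x,w)=f(x,w)/(K(w)+1/n)^c$ satisfies $|g|\le M$ and
\[
|g(x,w)-g(x,w')|\le Cn^2M(x)|w-w'|^\gamma .
\]
Let $\hat g=g1_{\{M\le zn^{-\epsilon}\}}$. Outside an event of probability $Cn^{1+s\epsilon}z^{-s}$, the functions $g$ and $\hat g$ agree at all samples. Moreover,
\[
n|E_X[g-\hat g]|\le nE_X[M1_{\{M>\sqrt n\}}]\le C\sqrt n\le z/4 .
\]
For fixed $w$, Bernstein's inequality shows that $|\sum_{i<n}(\hat g(X_i,w)-E_X\hat g)|$ exceeds $z/2$ with probability at most $2\exp(-n^\epsilon/C)$. This sum changes by at most $1$ when $w$ moves by at most $n^{-5/\gamma}$. A union bound over a net of polynomial size completes the proof. (Q.E.D.)

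\subsection{Proof of Lemma \ref{L2}}

For $\bj\in J^k$, direct differentiation gives
\[
D\pi_\bj=\sum_{i\in J}\bigl(\ell_{j_1}+\dots+\ell_{j_k}-k\ell_i\bigr)(x)\,\pi_{(\bj,i)} .
\]
By iteration,
\begin{equation}\label{eq:rep}
D^r\pi_\bj=\sum_{\mathbf i\in J^r}c_{\bj\mathbf i}(x)\pi_{(\bj,\mathbf i)},\qquad|c_{\bj\mathbf i}|\le C\delta^r,
\end{equation}
where the coefficients do not depend on $\sigma$. For $k=1$, the coefficient $c_{j\mathbf i}$ is a universal polynomial of degree $r$ in $\Delta_{ji_1},\dots,\Delta_{ji_r}$. For $|y|\le2$ we have $\pi_\bj(\sigma+y[x])\le C\pi_\bj(\sigma)$. Since $\delta^L\le CN^{-2}$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\pi_\bj(\sigma+y[x])=\sum_{r=0}^L\frac{y^r}{r!}D^r\pi_\bj(\sigma,x)+O(N^{-2}\pi_\bj(\sigma)).
\end{equation}
Taking $y=1$ and inserting factors $\sum_i\pi_i=1$ proves (1).

Apply $D^2$ to (\ref{eq:rep}) with $r-2$ in place of $r$, and also compare (\ref{eq:rep}) at $S'$ and at $S$. This yields
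\begin{align}
\sum_\bj Q|E[D^r\pi_\bj(S)]|&\le C\delta^{r-2}u_{k+r-2}&&(r\ge2),\label{eq:Dr}\\
\sum_jQ|E[D^r\pi_j(S')-D^r\pi_j(S)]|&\le C\delta^rv_{r+1}&&(r\ge1).\label{eq:Dshift}
\end{align}
Up to the remainder in (\ref{eq:taylor}), $\nabla-D$ is a linear combination of $D^2,\dots,D^L$. So (\ref{eq:Dr}) bounds the sum in (2). Since $Q\ell_j=0$, we have $QD\pi_\bj=0$, and hence
\[
E[\pi_\bj(S')-\pi_\bj(S)]=QE[\nabla\pi_\bj(S)]=QE[(\nabla-D)\pi_\bj(S)].
\]
This gives the bound on $v_k$. Similarly, $\nabla^2-D^2$ is a linear combination of $D^3,\dots,D^L$, and $\nabla$ is one of $D,\dots,D^L$. So (3) follows from (\ref{eq:Dr}), (\ref{eq:Dshift}), and the bound on $v_{L+1}$. (Q.E.D.)

\subsection{Proof of Lemma \ref{L3}}

Part (1) is Bernstein's inequality with a union bound.

For (2), adding a point mass of bounded weight to $\sigma$ changes each $\pi_j$ by a factor bounded above and below. The same is then true of $\kappa_2=\frac12\sum_{j,k}\pi_j\pi_k\Delta_{jk}^2$. So it suffices to bound the integral over $0\le y\le1$ with $\sigma=S$. Using $Q\kappa_1(S)=0$ and exchangeability,
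\begin{align*}
\int_0^1EQ[\kappa_2(S+y[x],x)]\,dy&=EQ[\kappa_1(S+[x],x)]\\
&=E\Bigl[\sum_j\pi_j(S')Q_{N+1}\ell_j\Bigr]\le E\bigl[\max_j|Q_{N+1}\ell_j|\bigr].
\end{align*}
Now apply (1) to the family $\{\ell_j\}$. The exceptional event contributes at most $N^{-3}\max_j\|\ell_j\|_\infty$. (Q.E.D.)

\subsection{Proof of Lemma \ref{L4}}

Put $m=N+1$ and write $\pi_j=\pi_j(S')$. Since $\pi_je^{H_k-H_j}=\pi_k$, we have $E_j[e^{H_k-H_j}]\le1/\bar\pi_j$. By Jensen's inequality, $E_j[(H_k-H_j)_+]\le\log(1+1/\bar\pi_j)$. Therefore
\[
t_{jk}\le1+2\log(1+1/\bar\pi_j)+E_j[H_j-H_k].
\]
By concavity, $\sum_j\bar\pi_j\log(1+1/\bar\pi_j)\le\log(1+|J|)$. It remains to bound
\[
A:=\sum_{j,k}E[\pi_j\pi_k]\,E_j[H_j-H_k].
\]

Under $E_j$, each of $X_1,\dots,X_m$ has the density
\[
1+h_j(x)=E[\pi_j(S+[x])]/\bar\pi_j
\]
with respect to $Q$. Here $Qh_j=0$ and $e^{-4\delta}\le1+h_j\le e^{4\delta}$. Since $Q\Delta_{jk}=0$,
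\[
E_j[H_j-H_k]=\log(\rho_j/\rho_k)+mQ[h_j\Delta_{jk}].
\]
The first term is antisymmetric in $(j,k)$ and does not contribute to $A$. Since $\sum_k\pi_j\pi_k\Delta_{jk}=D\pi_j$,
\[
A=m\sum_jQ\bigl[h_jE[D\pi_j(S')]\bigr].
\]
By Lemma \ref{L2}(2),(3) and $|h_j|\le C\delta$, replacing $D\pi_j(S')$ by $\nabla\pi_j(S)$ changes this sum by at most $Cm\delta(u_{2L+1}+N^{-2})$. The function $E[\nabla\pi_j(S)]$ differs from $\bar\pi_jh_j$ by a constant. Hence
\[
A\le m\sum_j\bar\pi_jQ[h_j^2]+C(1+N\delta u_{2L+1}).
\]

The law of $(X_1,\dots,X_m)$ under $E_j$ has density at most $1/\bar\pi_j$ with respect to $Q^m$. Its relative entropy is thus at most $\log(1/\bar\pi_j)$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Since $h_j$ is bounded and centered,
\[
mQ[h_j^2]\le CmQ[(1+h_j)\log(1+h_j)]\le C\log(1/\bar\pi_j).
\]
Multiplying by $\bar\pi_j$ and summing over $j$ gives at most $C\log|J|$. (Q.E.D.)

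\subsection{Proof of Lemma \ref{L5}}

We use Esseen's inequality \cite{Esseen}, \cite[Lemma 7.17]{TV}. For a random vector $Y$ in $\mathbb R^R$, it states that
\[
\sup_{y}\Pr(|Y-y|_1\le2R)\le C_R\int_{|\xi|_\infty\le1/R}|E[e^{i\xi\cdot Y}]|\,d\xi .
\]
Fix $j$ with $\bar\pi_j\ge N^{-b-2}$ and an integer $R>(b+2)/\eta$. Put $\tau=N^{-1/2+\eta}$. We may assume $\delta\le1/2$.

\medskip\noindent{\bf One scale.}
For $t\ge1$, consider the functions $z_k=\Delta_{jk}/t$ with $t_{jk}\le t$. They are centered and bounded by $1$. They also satisfy $E_j|S'z_k-y_k|\le1$, where $y_k=t^{-1}\log(\rho_k/\rho_j)$. Choose $z_{k_1},\dots,z_{k_r}$, with $0\le r\le R$, to maximize
\[
\tau^{-r}\,\mathrm{vol}(z_{k_1},\dots,z_{k_r}).
\]
Here vol is the volume of the parallelotope in $L^2(Q)$, and it equals $1$ for $r=0$.

Suppose that $r=R$. By maximality, each $z_{k_i}$ is at distance at least $\tau$ from the span of the others. So $z=(z_{k_1},\dots,z_{k_R})$ satisfies $\|\xi\cdot z\|_2\ge\tau|\xi|_\infty$. For $|\xi|_\infty\le1/R$, the inequality $\cos x\le1-x^2/4$ on $[-2,2]$ gives
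\[
|Qe^{i\xi\cdot z}|^2=E[\cos(\xi\cdot(z(X_1)-z(X_2)))]\le\exp(-\tau^2|\xi|_\infty^2/2).
\]
By Esseen's inequality, the event $\sum_i|S'z_{k_i}-y_{k_i}|\le2R$ has probability at most $C(\sqrt N\tau)^{-R}=CN^{-\eta R}$. But by Markov's inequality its probability under $E_j$ is at least $1/2$. Its unconditional probability is therefore at least $\bar\pi_j/2\ge N^{-b-2}/2$. This is a contradiction for large $N$.

Hence $r<R$. Adding any $z_k$ cannot increase the maximized quantity, so $z_k$ is within distance $\tau$ of the span of $z_{k_1},\dots,z_{k_r}$. Write its projection onto this span as $\sum_ic_iz_{k_i}$. Replacing $z_{k_i}$ by $z_k$ multiplies the volume by at least $|c_i|$. Therefore $|c_i|\le1$.

\medskip\noindent{\bf All scales.}
Apply this with $t=N^{i\eta}$ for $1\le i\le\lceil1/\eta\rceil$. Let $\mathcal D$ be the set of all functions $\Delta_{jk}$ whose index is selected at some scale. Then $|\mathcal D|\le C$. For each $k\in J$, there is a linear combination $\widetilde\Delta_{jk}$ of elements of $\mathcal D$, with coefficients in $[-1,1]$, such that
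\[
\|\Delta_{jk}-\widetilde\Delta_{jk}\|_2\le N^{-1/2+2\eta}t_{jk}.
\]
Indeed, if $t_{jk}\le N$, use the smallest scale $t\ge t_{jk}$, which is at most $N^\eta t_{jk}$. If $t_{jk}>N$, take $\widetilde\Delta_{jk}=0$.

All these functions are bounded by $C$, and $P$ is Lipschitz on bounded sets. Since $t_{jk}\ge1$, the function $\widetilde P_{j\bk}=P(\widetilde\Delta_{jk_1},\dots,\widetilde\Delta_{jk_L})$ satisfies
\begin{equation}\label{eq:Ptilde}
\|P_{j\bk}-\widetilde P_{j\bk}\|_*\le CN^{-1/2+2\eta}\sum_it_{jk_i}.
\end{equation}

\noindent{\bf The orthonormal system.}
Take all monomials of degree $1,\dots,L$ in the elements of $\mathcal D$, and center them. There are at most $C$ of them. Transform them by an orthogonal matrix that diagonalizes their Gram matrix. We obtain centered, mutually orthogonal functions $\phi_i$ with $\|\phi_i\|_\infty\le C$. Each $\widetilde P_{j\bk}$ is a constant plus a linear combination of the $\phi_i$ with coefficients bounded by $C$.

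Let $e_{j1},\dots,e_{jr_j}$ be the functions $\phi_i/\|\phi_i\|_2$ for which $\|\phi_i\|_2\ge N^{-1/2}$. They are bounded by $C\sqrt N$. Hence $\|\Pi_j\phi\|_\infty\le C\sqrt N\|\phi\|_2$ for every $\phi$, and $1-\Pi_j$ has operator norm at most $C$ for $\|\cdot\|_*$. The discarded $\phi_i$ satisfy $\|\phi_i\|_*\le CN^{-1/2}$. Thus $\|(1-\Pi_j)\widetilde P_{j\bk}\|_*\le CN^{-1/2}$, and (\ref{eq:Ptilde}) completes the proof. (Q.E.D.)

\subsection{Proof of Lemma \ref{L6}}

We may assume $\eta\le a/6$. Put
\[
m=N+1,\qquad \psi_j(x)=\mathrm{sign}\,E[D^2\pi_j(S,x)],\qquad d_j(x)=\nabla\pi_j(S',x),
\]
and consider
\[
I=\sum_jE\bigl[(Q_m-Q)(\psi_jd_j)\bigr].
\]
By exchangeability,
\[
E[Q_m(\psi_jd_j)]=Q\bigl[\psi_jE[\nabla\pi_j(S+[x],x)]\bigr]=Q\bigl[\psi_jE[(\nabla^2+\nabla)\pi_j(S)]\bigr].
\]
Therefore Lemma \ref{L2}(3) gives
\begin{equation}\label{eq:uI}
u_1\le|I|+C(\delta u_{2L+1}+N^{-2}).
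\end{equation}

Since $|d_j|\le C\pi_j(S')$, the states with $\bar\pi_j<N^{-b-2}$ contribute $O(N^{-2})$ to $I$. For the other states, use Lemma \ref{L5} to write
\[
d_j=(1-\Pi_j)d_j+Qd_j+\sum_{i=1}^{r_j}Q[e_{ji}d_j]\,e_{ji}.
\]
We estimate the three parts by applying Lemma \ref{L3}(1) to deterministic families of polynomial size. In each case the random sum being estimated is bounded by $CN$, so the exceptional event contributes $O(N^{-2})$.

\medskip\noindent(a) By Lemma \ref{L2}(1),
\[
(1-\Pi_j)d_j=\sum_\bk\pi_j(S')\pi_\bk(S')(1-\Pi_j)P_{j\bk}+O(N^{-3/2}\pi_j(S')).
\]
Apply Lemma \ref{L3}(1) to the functions $\psi_j(1-\Pi_j)P_{j\bk}$. By Lemmas \ref{L5} and \ref{L4}, this part contributes at most
\[
CN^{-1+2\eta}(\log N)(\log N+N\delta u_{2L+1}).
\]

\noindent(b) With all weights evaluated at $S'$,
\[
d_j=\pi_j\Bigl\{\Bigl(\sum_k\pi_ke^{-\Delta_{jk}}\Bigr)^{-1}-1\Bigr\}
=\sum_k\pi_j\pi_k\Delta_{jk}+O\Bigl(\sum_k\pi_j\pi_k\Delta_{jk}^2\Bigr).
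\]
Since $Q\Delta_{jk}=0$, we get $\sum_j|Qd_j|\le CQ\kappa_2(S')$. By Lemma \ref{L3}(1) for the functions $\psi_j$, and by Lemma \ref{L3}(2), the second part contributes at most $C(\log N)^2/N$.

\medskip\noindent(c) Let $e=e_{ji}$ with $i\ge1$, and let $\chi=\psi_je-Q[\psi_je]$. Since $Qe=0$, we have $Q[ed_j]=Q[e(x)\pi_j(S'+[x])]$. Using exchangeability a second time,
\begin{align*}
E\bigl[(Q_m\chi)\,Q[ed_j]\bigr]&=E[\chi(X_1)e(X_{m+1})\pi_j(S_{m+1})]\\
&=E\Bigl[\pi_j(S_{m+1})\frac{(S_{m+1}\chi)(S_{m+1}e)-S_{m+1}(\chi e)}{m(m+1)}\Bigr].
\end{align*}
We have $\|e\|_*+\|\chi\|_*\le C$, $\|\chi e\|_*\le C\sqrt N$, and $|Q[\chi e]|\le1$. By Lemma \ref{L3}(1), outside the exceptional event the numerator is $O(N(\log N)^2)$ for all $j$ and $i$ simultaneously. Since $r_j\le C$ and $\sum_j\pi_j=1$, the third part contributes at most $C(\log N)^2/N$.

\medskip
Substituting (a), (b), and (c) in (\ref{eq:uI}) gives
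\[
u_1\le CN^{-1+3\eta}+CN^{3\eta-a}u_{2L+1}.
\]
Apply this inequality to the product model with state set $J^k$, weights $\rho_{j_1}\cdots\rho_{j_k}$, and functions $\ell_{j_1}+\dots+\ell_{j_k}$. It satisfies (\ref{eq:finite}) with $(a,kb,kB)$, so $L$ is unchanged, and its posterior weights are the $\pi_\bj$. Since $3\eta\le a/2$, we obtain, for every fixed $k$,
\[
u_k\le C_kN^{-1+3\eta}+C_kN^{-a/2}u_{k(2L+1)}.
\]
Iterate this $\lceil2/a\rceil$ times, and use the trivial bound $u_k\le C_k$ from (\ref{eq:rep}) at the last step. The number of iterations does not depend on $N$. The result is $u_k\le CN^{-1+3\eta}$, and Lemma \ref{L2}(2) gives the same bound for $v_k$. Since $\eta$ can be taken arbitrarily small, the lemma follows. (Q.E.D.)

\begin{thebibliography}{99}

\bibitem{AC} M. Aizenman and P. Contucci, On the stability of the quenched state in mean-field spin-glass models, J. Stat. Phys. 92 (1998), 765--783.

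\bibitem{AL} P. M. Aronow and P. Lopatto, Optimal central limit theorem for bounded random variables in high dimensions, arXiv:2609.07067.

\bibitem{AK} B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008), 97--114.

\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IH\'ES 67 (1988), 5--42.

\bibitem{Esseen} C. G. Esseen, On the Kolmogorov--Rogozin inequality for the concentration function, Z. Wahrsch. Verw. Gebiete 5 (1966), 210--216.

\bibitem{HC} H. He and G. Cheng, The optimal rate in the high-dimensional central limit theorem for rectangles, arXiv:2612.19649.

\bibitem{IbaYano} Y. Iba and K. Yano, Posterior covariance information criterion for general loss functions, arXiv:2206.05887.

\bibitem{Kariya} N. Kariya, Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response, arXiv:2612.41807.

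\bibitem{LM} M. E. Lopes and R. Masini, High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance, arXiv:2611.17923.

\bibitem{NW} S. Nagayasu and S. Watanabe, Asymptotic behavior of free energy when optimal probability distribution is not unique, arXiv:2012.08338.

\bibitem{OkunoYano} A. Okuno and K. Yano, A generalization gap estimation for overparameterized models via the Langevin functional variance, arXiv:2112.03660.

\bibitem{Sampford} M. R. Sampford, Some inequalities on Mill's ratio and related functions, Ann. Math. Statist. 24 (1953), 130--132.

\bibitem{TV} T. Tao and V. Vu, Additive Combinatorics, Cambridge University Press, 2006.

\bibitem{W1} S. Watanabe, Equations of states in singular statistical estimation, Neural Networks 23 (2010), 20--34; arXiv:0712.0653.

\bibitem{W2} S. Watanabe, Equations of states in statistical learning for a nonparametrizable and regular case, arXiv:0906.0211.

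\bibitem{W3} S. Watanabe, Asymptotic learning curve and renormalizable condition in statistical learning theory, J. Phys. Conf. Ser. 233 (2010), 012014; arXiv:1001.2957.

\bibitem{W4} S. Watanabe, Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory, J. Mach. Learn. Res. 11 (2010), 3571--3594.

\bibitem{Wbook} S. Watanabe, Mathematical Theory of Bayesian Statistics, CRC Press, 2018.

\bibitem{Wsurvey} S. Watanabe, Recent advances in algebraic geometry and Bayesian statistics, Information Geometry 7 (2024), 187--209; arXiv:2211.10049.

\end{thebibliography}

\end{document}
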